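# Reasoning About Systematic Attentional Biases: A Trichotomy on Finite Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An attentional bias is a regularity: an agent ignores whatever some speaker says, or notices a claim only when the right person makes it. The logic of general attention of Belardinelli, Bolander and Watzl can impose such regularities on its models, but it has no formulas that state them. We add a quantifier over the objects of attention, with a single variable that may be mentioned but not asserted. We then classify satisfiability on finite K, KD45 and S5 models with at least two agents, for every consistent assignment of their seven attention principles to the agents. If the principles make all attention depend only on which atoms a formula contains, the problem is elementary. If some agent escapes this restriction and obeys conjunctive closure, it is undecidable, already at modal depth one. In every other case it is decidable and TOWER-complete. The logic lacks the finite model property. We obtain decidability by solving games on arbitrarily large nested populations, using the Graham–Rothschild theorem to reduce one player's strategies to a finite list.

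## 1 Introduction

People often miss what is in plain view [Simons and Chabris, 1999]. Such omissions amount to a bias when they follow a pattern, as when the contributions of certain people regularly go unnoticed [Munton, 2023]. An AI system that audits attention must therefore reason about general hypotheses. From one overlooked remark, it may need to conclude that everything the speaker says is being overlooked.

Dynamic epistemic logic (DEL) has been used to model all-or-nothing attention [Bolander et al., 2016] and attention to atoms [Belardinelli and Bolander, 2023]. Belardinelli, Bolander and Watzl [2025] extend this to arbitrary formulas, with the detection of biases as a motivating aim. They also propose seven attention principles from which a modeller may choose. Their language, however, only describes attention to one formula at a time. "Agent $a$ ignores agent $c$" is a condition on models. It is not a formula that an agent could believe or be told.

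The natural remedy is to quantify over formulas. For awareness, whose static semantics is the same [Fagin and Halpern, 1988], Halpern and Rêgo [2009] do so and obtain an undecidable logic. Ågotnes and Alechina [2014] regain decidability with two special operators, for being aware of everything and for being aware of everything that another agent is aware of. Biases require more, since they compare attention to related formulas, such as $B_c\varphi$ and $B_d\varphi$.

We allow one quantified variable, which may occur inside compound objects of attention. Decidability then depends on the attention principles, and we determine exactly how. The one principle that can make the logic undecidable is conjunctive closure, which says that attending to a conjunction is the same as attending to both conjuncts.

The main difficulty is that attention models are finite, while the quantifier has an infinite range. The connectives act on that range as rigid function symbols, so our logic resembles a product of modal logics. Decision methods for products typically build infinite tree-like models [Gabbay et al., 2003], and some of our sentences have only infinite models. We instead treat the worlds of a finite model as a population of tokens in a game. For a flat population, Bertrand et al. [2019] show how to decide whether some finite number of tokens suffices. Higher-order beliefs require populations of populations, for which we give a different method.

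Our contributions, for finite models and at least two agents, are these:

1. *We give a logic in which systematic biases can be stated, believed and revealed.* It includes all edge-conditioned event models.
2. *We classify every consistent combination of the seven principles* as elementary, TOWER-complete or undecidable (Theorem 1).
3. *We prove that nested population games are decidable at every nesting depth* (Theorem 2).

The main text sketches the arguments, and the appendix proves them in full.

## 2 DEL and General Attention

Fix a finite set $P$ of atoms and a finite set $Ag$ of at least two agents. We recall the framework of Belardinelli et al. [2025], relative to a set $\mathcal S$ of sentences specified in Section 3.

**Definition 1 (Attention model).** An *attention model* is a tuple $\mathcal M=(W,R,V,\mathcal A)$, where $W$ is finite and nonempty, $R_a\subseteq W^2$, $V(w)\subseteq P$ and $\mathcal A_a(w)\subseteq\mathcal S$. The class K contains all such models. In KD45 each $R_a$ is serial, transitive and Euclidean. In S5 it is an equivalence relation.

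**Definition 2 (Edge-conditioned update).** An *edge-conditioned event model* $\mathcal C=(E,Q,pre)$ has finitely many events, a sentence $pre(e)$ for each event, and finite sets $Q_a$ of edges $(e{:}\sigma,f{:}\sigma')$ with $\sigma,\sigma'\in\mathcal S$. The worlds of $\mathcal M\otimes\mathcal C$ are the pairs $(w,e)$ with $pre(e)$ true at $w$. They inherit valuations and attention sets from $w$. Agent $a$ accesses $(v,f)$ from $(w,e)$ iff $wR_av$ and some $(e{:}\sigma,f{:}\sigma')\in Q_a$ has $\sigma$ true at $w$ and $\sigma'$ true at $v$.

For example, the *revelation* $!\sigma$ has an actual event with precondition $\sigma$ and a second event with precondition $\top$. Naming events by their preconditions, its edges are $(\sigma{:}A_a\sigma,\sigma{:}A_a\sigma)$, $(\sigma{:}\neg A_a\sigma,\top{:}\top)$ and $(\top{:}\top,\top{:}\top)$.

**Attention principles.** Each principle constrains the sets $X=\mathcal A_a(w)$ of one agent $a$, for all worlds $w$ and all sentences $\varphi,\psi$.

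| Principle | Condition |
|---|---|
| Conjunctive closure (CC) | $\varphi\wedge\psi\in X$ iff $\varphi\in X$ and $\psi\in X$ |
| Commutativity (COM) | $\varphi\wedge\psi\in X$ iff $\psi\wedge\varphi\in X$ |
| Sublanguage closure (SL) | if $\varphi\in X$ and $At(\psi)\subseteq At(\varphi)$, then $\psi\in X$ |
| Subformula closure (SF) | $X$ is closed under subformulas |
| Ignoring $c$ (IG$_c$) | $B_c\varphi\notin X$ |
| Attending to $c$ (AT$_c$) | $B_c\varphi\in X$ |
| Introspection (INT) | $wR_av$ implies $\mathcal A_a(v)=X$ |

A *profile* $\Pi$ assigns a set of principles to each agent. It is *consistent* if some model satisfies it. A set $X$ is *admissible* for $a$ if it satisfies her principles other than INT.

**Definition 3 (Coarse and fine agents).** An agent is *coarse* if her principles include SL, or include both SF and some AT$_c$. Otherwise she is *fine*.

Whether a coarse agent attends to $\varphi$ depends only on its set of atoms $At(\varphi)$. Under SF and AT$_c$ this holds because she attends to everything.

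## 3 A Logic for Systematic Biases

**Definition 4 (Language).** *Formulas* $\varphi$ and *patterns* $t$ are defined simultaneously, with one variable $x$:

$$\varphi::=\top\mid p\mid A_at\mid O_px\mid\neg\varphi\mid\varphi\wedge\varphi\mid B_a\varphi\mid[\mathcal C,e]\varphi\mid\forall x\,\varphi$$

$$t::=x\mid\sigma\mid\neg t\mid t\wedge t\mid B_at\mid A_at$$

Here $\sigma$ ranges over the set $\mathcal S$ of *sentences*, the formulas without free $x$. The *subformulas* of a sentence are all sentences occurring in it, including those inside patterns and event models. The set $At(\sigma)$ consists of the atoms among them.

We read $O_px$ as "$p$ occurs in $x$". It lets us write $At(x)=I$ and $At(x)\subseteq I$ for $I\subseteq P$. We use $t[\chi]$ for the result of substituting $\chi$ for free $x$, and $\hat B_a$ for $\neg B_a\neg$.

**Definition 5 (Satisfaction).** Formulas are evaluated at a world $w$ and a value $\chi\in\mathcal S$ for $x$:

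- $(\mathcal M,w,\chi)\vDash A_at$ iff $t[\chi]\in\mathcal A_a(w)$.
- $(\mathcal M,w,\chi)\vDash O_px$ iff $p\in At(\chi)$.
- $(\mathcal M,w,\chi)\vDash\forall x\,\varphi$ iff $(\mathcal M,w,\chi')\vDash\varphi$ for all $\chi'\in\mathcal S$.
- $(\mathcal M,w,\chi)\vDash[\mathcal C,e]\varphi$ iff $pre(e)$ fails at $w$ or $(\mathcal M\otimes\mathcal C,(w,e),\chi)\vDash\varphi$.

The remaining clauses are standard and keep $\chi$ fixed.

The truth value of $\chi$ is never consulted. Hence $x$ can range over all sentences, quantified ones included, without circularity.

**Example 1.** An editor $a$ receives reports from referees $c$ and $d$, and an AI agent $b$ audits her work. Let

$$\mathit{ign}=\forall x\,\neg A_aB_cx,\qquad \mathit{heed}=\forall x\,A_aB_cx,$$

$$\mathit{fair}=\forall x\,\big(O_px\to(A_aB_cx\leftrightarrow A_aB_dx)\big).$$

The last sentence says that she treats the referees alike on the issue $p$. A bias that she wrongly denies is expressed by $\neg\mathit{fair}\wedge B_a\mathit{fair}$.

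Suppose the auditor believes that she either always heeds $c$ or never does. Referee $c$ reports $q$, and it then emerges that the editor does not believe $q$. The following is valid on S5:

$$\big(A_bB_cq\wedge A_b\neg B_aq\wedge B_b(\mathit{heed}\vee\mathit{ign})\big)\to[!B_cq][!\neg B_aq]\,B_b\,\mathit{ign}.$$

Indeed, wherever the editor attended to the report, she came to believe $q$. The second revelation removes those worlds from the auditor's view.

For $\mathsf X\in\{\mathrm K,\mathrm{KD45},\mathrm{S5}\}$, let $\mathrm{Sat}(\Pi,\mathsf X)$ ask whether a given sentence holds at some world of a finite $\mathsf X$-model satisfying $\Pi$. As usual, $\mathsf X$ constrains the model before any update. TOWER is the class of problems solvable in time bounded by a tower of exponentials of elementary height. Completeness is under elementary reductions [Schmitz, 2016].

**Theorem 1 (Trichotomy).** *Let $\Pi$ be a consistent profile for at least two agents, and let $\mathsf X\in\{\mathrm K,\mathrm{KD45},\mathrm{S5}\}$.*

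1. *If all agents are coarse, $\mathrm{Sat}(\Pi,\mathsf X)$ is decidable in elementary time.*
2. *If some agent is fine and no fine agent has CC, it is TOWER-complete.*
3. *If some fine agent has CC, it is undecidable.*

This follows from Theorems 3–5 below. To see why finiteness is an obstacle, consider

$$\forall x\,\big(B_b(A_ax\to A_a\neg x)\wedge\hat B_b(\neg A_ax\wedge A_a\neg x)\big).$$

The set of $b$-accessible worlds at which $a$ attends to $\neg^n\top$ must grow strictly with $n$, so there is no finite model. There is an infinite one with worlds $k\in\mathbb N$ and universal $R_b$: at $k$, let $a$ attend to the sentences with more than $k$ leading negations.

## 4 Nested Population Games

Let $[N]=\{1,\dots,N\}$, and let $T^d_N$ be the ordered tree of words over $[N]$ of length at most $d$. The *shape* of a labelled tree is, recursively, its root label together with the set of shapes of its immediate subtrees. For a fixed height and a finite label set there are finitely many shapes.

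**Definition 6 (Nested population game).** A game $\mathcal G$ of height $d$ consists of finite nonempty sets $\Lambda$ of *labels* and $\Delta$ of *directions*, relations ${\to_\delta}\subseteq\Lambda^2$ for $\delta\in\Delta$, and three sets of shapes, called *legal*, *initial* and *settled*.

In the instance $\mathcal G_N$, a *configuration* is a map $\ell:T^d_N\to\Lambda$. Builder first chooses a legal initial configuration $\ell_0$. In round $i$, Spoiler chooses a direction $\delta_i$. Builder answers with a legal $\ell_{i+1}$ such that $\ell_i(u)\to_{\delta_i}\ell_{i+1}(u)$ for every node $u$. She wins if she can always answer and all but finitely many $\ell_i$ are settled.

The population control problem of Bertrand et al. [2019] is a special case of height one, for which they prove EXPTIME-completeness.

**Theorem 2.** *It is decidable whether Builder wins $\mathcal G_N$ for some $N$. The time needed is a tower of exponentials of height $O(d+1)$ in $|\Lambda|+|\Delta|$.*

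*Proof Sketch.* Refine shapes to *types* by listing the different subtrees in order of first occurrence. There are still finitely many. If Spoiler wins for every $N$, he wins positionally, and a positional strategy is a colouring of configurations. A Ramsey argument makes the colour depend only on the type. So it suffices to test finitely many strategies of Spoiler. Against each of them, Builder needs only one ultimately periodic play. Whether such a play exists for some $N$ can be expressed in monadic second-order logic (MSO) on finite words. ∎

The general idea of obtaining decidability by making functions canonical through Ramsey theory is due to Bodirsky et al. [2013].

## 5 Decidability and Hardness

An occurrence of an expression in a formula is *used* if it lies outside the scope of all attention operators. A formula is *static* if it uses no dynamic modality. Its *depth* is the nesting depth of its used belief operators.

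The upper bound tolerates an additional principle $\theta$, given as a static sentence of depth zero. Examples are closure under negation, ignoring a speaker on one issue, and the social principle $\forall x(A_cx\to A_aA_cx)$.

**Theorem 3.** *Let $\Pi$ be consistent, with no fine agent having CC. Given a sentence $\varphi$ and a static sentence $\theta$ of depth zero, one can decide in TOWER whether $\varphi$ holds somewhere in a finite $\mathsf X$-model that satisfies $\Pi$ and makes $\theta$ true everywhere. If all agents are coarse, elementary time suffices.*

*Proof Sketch.* We remove the dynamic modalities and replace the principles by finitely many of their consequences. The sentences then form a forest under the relevant patterns. In the game, the nodes of $T^d_N$ are worlds, and a configuration records who attends to the current sentence at each world. Spoiler walks through the forest while Builder supplies the attention facts. ∎

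**Theorem 4.** *If $\Pi$ is consistent and some agent is fine, $\mathrm{Sat}(\Pi,\mathsf X)$ is TOWER-hard.*

*Proof Sketch.* A fine agent's attention can store arbitrary predicates on $\top,\neg\top,\neg\neg\top,\dots$. We encode first-order logic on finite words, letting each step to a new world fix one variable. ∎

**Theorem 5.** *If $\Pi$ is consistent and some fine agent has CC, $\mathrm{Sat}(\Pi,\mathsf X)$ is undecidable, even for static sentences of depth one.*

*Proof Sketch.* Worlds store pairs of adjacent rows of a tiling. Under CC, a single value of $x$ can describe any finite part of a row. One sentence can therefore require that each finite part of an upper row reappears in a lower row. ∎

With a second variable, $B_b\forall x\forall y\,(A_a(x\wedge y)\leftrightarrow A_ax\wedge A_ay)$ could replace CC in this proof. The logic would then be undecidable with no principles at all.

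## Concluding Remarks

On finite models, reasoning about one-variable bias hypotheses is decidable exactly when no fine agent obeys conjunctive closure. Thus the choice of principles has a large computational effect: conjunctive closure for all agents gives an undecidable logic, and adding sublanguage closure makes it elementary. In the intermediate case, our procedure is elementary on static sentences of any fixed depth.

We have not treated infinite models, a single agent, or a common belief operator. Capacity bounds also remain open. Our constructions copy attention facts from one sentence to many others, so counting attended sentences would need a further idea.

# APPENDIX

## A Basic Tools

### A.1 Results from the literature

- **(R1)** For all $k\le m$ and $c$ there is $n$ with the following property. For every $c$-colouring of the $k$-block partitions of $[n]$, some $m$-block partition has all its $k$-block coarsenings of one colour [Graham and Rothschild, 1971].
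- **(R2)** Consider a game on a finite graph in which one player aims eventually to stay in a given set. Every vertex is winning for one of the players. Each player has a single positional strategy that wins from all of that player's winning vertices [Zielonka, 1998].
- **(R3)** MSO satisfiability on finite words is decidable [Büchi, 1960]. The translation to automata costs one exponential per quantifier alternation.
- **(R4)** Satisfiability of first-order sentences on nonempty finite linear orders with unary predicates is TOWER-hard [Stockmeyer, 1974; Schmitz, 2016].
- **(R5)** The Wang tile sets with a periodic tiling and those with no tiling of $\mathbb N^2$ are recursively inseparable [Gurevich and Koryakov, 1972].
- **(R6)** Multi-agent K, KD45 and S5 have the finite model property and are decidable in polynomial space [Halpern and Moses, 1992].

### A.2 Dynamic modalities and locality

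**Lemma 1.** *A sentence of length $n$ can be converted in elementary time into an equivalent static sentence of depth at most $n$.*

*Proof.* The following reduction laws of Belardinelli et al. [2025] hold for each value of $x$:

$$[\mathcal C,e]\neg\psi\leftrightarrow(pre(e)\to\neg[\mathcal C,e]\psi),$$

$$[\mathcal C,e]B_a\psi\leftrightarrow\Big(pre(e)\to\bigwedge_{(e:\sigma,f:\sigma')\in Q_a}\big(\sigma\to B_a(\sigma'\to[\mathcal C,f]\psi)\big)\Big).$$

Updates preserve valuations and attention sets. Hence $[\mathcal C,e]\alpha\leftrightarrow(pre(e)\to\alpha)$ holds for $\alpha$ of the forms $\top$, $p$, $A_at$ and $O_px$. The modality distributes over $\wedge$. It commutes with $\forall x$, since its conditions are sentences.

Apply these laws to used occurrences only, innermost first. Removing $[\mathcal C,e]$ from $[\mathcal C,e]\psi$ gives depth at most that of $\psi$ plus the largest depth of a condition. So the depth never exceeds $n$. Each removal takes size $s$ to at most $s^2n^{O(n)}$, and there are at most $n$ removals. ∎

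Write $\Box^{\le d}\psi$ for the conjunction of all $B_{a_1}\cdots B_{a_k}\psi$ with $0\le k\le d$.

The *$d$-truncation* of a pointed $\mathsf X$-model $(\mathcal M,w)$ keeps the worlds reachable from $w$ in at most $d$ steps. For KD45, it also adds an $a$-loop at each world left without an $a$-successor. Such a world has no $a$-predecessor, by Euclideanness, so the result is again an $\mathsf X$-model. Worlds at distance less than $d$ keep exactly their old successors. Static formulas of depth at most $d$ therefore keep their values at $w$.

### A.3 The forest of sentences

View a pattern as a tree with inner nodes $\neg,\wedge,B_a,A_a$. Its leaves are $x$ and sentences of the forms $\top$, $p$, $[\mathcal C,e]\psi$ and $\forall x\,\psi$. It is *open* if it has a leaf $x$. A *letter* is an open pattern other than $x$ that is not of the form $s[t]$ with $s,t$ open and different from $x$. By induction on size, every open pattern is a possibly empty composition of letters. The *swap* of $s\wedge t$ is $t\wedge s$. The swap of a letter is a letter.

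Given finitely many static formulas, call $t$ *relevant* if they use some $A_at$. A *basis* for them is a pair of finite sets $(F,G)$ such that:

- $F$ is a set of letters closed under swaps. Every relevant open pattern, and every open subpattern of a member of $F$, is a composition of members of $F$.
- $G$ is a set of sentences closed under swaps and subformulas. It contains $P$ and all sentences occurring in relevant patterns or in members of $F$. It also contains $f[g]$ whenever $f\in F$ and $g$ is a sentence occurring in a member of $F$.

A basis can be computed in elementary time. For $F$, take all letters no larger than the largest relevant pattern whose leaves other than $x$ are leaves of relevant patterns.

The next fact is known from work on one-variable clauses [Comon-Lundh and Cortier, 2003]. We include a proof.

**Lemma 2.** *A sentence outside $G$ equals $f[\chi]$ for at most one pair $(f,\chi)\in F\times\mathcal S$.*

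*Proof.* Suppose $f[\chi]=f'[\chi']\notin G$, where the tree $\chi$ is at least as large as $\chi'$. By the choice of $G$, neither $\chi$ nor $\chi'$ occurs in $f$ or $f'$.

Superimpose $f$ and $f'$, and consider a common position at which one of them has $x$. The other has an open pattern there, by the previous remark. If $f'$ has $x$ and $f$ has $s$, then $\chi'=s[\chi]$, which forces $s=x$ by size. Hence $f'$ arises from $f$ by replacing its leaves $x$ with open patterns $s_1,\dots,s_k$, where each $s_i[\chi']=\chi$.

Suppose two of the $s_i$ differ. At a highest position of difference, one has $x$ and the other has some $s\ne x$ with $s[\chi']=\chi'$. By size, $s$ is not open. Then $\chi'$ occurs in $f'$, a contradiction. So $f'=f[s_1]$. Since $f'$ is a letter, $s_1=x$, and the pairs coincide. ∎

A *seed* is a sentence outside $G$ that has no form $f[\chi]$ with $f\in F$. The *boundary* is $\partial G=\{f[g]:f\in F,\ g\in G\}\setminus G$. If $\chi\notin G$, then $f[\chi]\notin G$. Thus $\mathcal S\setminus G$ is a disjoint union of full $F$-branching trees, which start at the seeds and the boundary sentences.

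For $I=\{p_1,\dots,p_k\}\subseteq P$, all but finitely many of the sentences

$$\forall x\,A_a\big((\cdots(\neg^nx\wedge p_1)\cdots)\wedge p_k\big),\qquad n\in\mathbb N,$$

are seeds. We call these seeds *free*. Their proper subformulas are exactly the atoms in $I$.

## B Solving Nested Population Games

For a word $u$, let $\mathrm{first}(u)$ list its distinct entries in order of first occurrence. The *type* $\mathrm{tp}(\ell)$ of an ordered labelled tree is the pair consisting of its root label and $\mathrm{first}(u)$, where $u$ lists the types of its immediate subtrees. The type determines the shape.

A *folding* $\pi:T\to T'$ maps the root to the root, and maps the children of each node onto the children of its image. A labelling $\ell$ of $T'$ has the same shape as $\ell\circ\pi$. Moves are checked node by node, so composition with $\pi$ lifts plays won by Builder to plays won by Builder.

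For $N\ge m$, *padding* is composition with the folding $T^d_N\to T^d_m$ that replaces each coordinate $i$ by $\min(i,m)$. Padding also preserves types.

### B.1 Canonical strategies

**Lemma 3.** *For finite sets $\Theta,C$ and $m\ge1$ there is $n$ with the following property. For every $\gamma:\Theta^n\to C$ there is a surjection $\rho:[n]\to[m]$ such that, for $u\in\Theta^m$, the colour $\gamma(u\circ\rho)$ depends only on $\mathrm{first}(u)$.*

*Proof.* Number the blocks of each partition in the order of their least elements. Colour a $k$-block partition of $[n]$ by a function on repetition-free lists $(\theta_1,\dots,\theta_k)$. This function returns the $\gamma$-colour of the word having $\theta_j$ on block $j$. The number of colours is independent of $n$.

For large $n$, applying (R1) successively for $k=1,\dots,m$ gives an $m$-block partition that is homogeneous for each $k$. Let $\rho(i)$ be the number of its block containing $i$. If $\mathrm{first}(u)=(\theta_1,\dots,\theta_k)$, then $u\circ\rho$ has $\theta_j$ on block $j$ of a $k$-block coarsening. Its colour is therefore determined by that list. ∎

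**Lemma 4.** *For all $d,m$ and finite $\Lambda,C$ there is $N$ with the following property. For every colouring $\gamma:\Lambda^{T^d_N}\to C$ there is a folding $\pi:T^d_N\to T^d_m$ such that $\gamma(\ell\circ\pi)$ depends only on $\mathrm{tp}(\ell)$.*

*Proof.* We use induction on $d$, for all $C$ at once. The case $d=0$ is trivial.

Let $\Theta$ be the set of types of labellings of $T^{d-1}_m$. Take $n$ from Lemma 3 for the colour set $C^\Lambda$. Choose $N_1,\dots,N_n$ in turn, obtaining $N_i$ from the induction hypothesis for the colour set $C^{\Omega_i}$, where

$$\Omega_i=\Lambda\times\prod_{j<i}\Lambda^{T^{d-1}_{N_j}}\times\prod_{j>i}\Lambda^{T^{d-1}_m}.$$

Put $N=\max(n,N_1,\dots,N_n)$. We build $\pi$ as a composition of foldings, transferring $\gamma$ along each.

First fold $T^d_N$ onto the tree whose immediate subtrees are $T^{d-1}_{N_1},\dots,T^{d-1}_{N_n}$. Then treat $i=n,\dots,1$ in that order. At stage $i$, the set $\Omega_i$ lists the labellings of everything outside subtree $i$. Each labelling of that subtree thus determines an element of $C^{\Omega_i}$. By induction, we can fold the subtree onto $T^{d-1}_m$ so that this element depends only on its type. Later stages preserve this property, because it holds for every labelling of the rest.

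The colour now depends only on the root label and the $n$ subtree types. This defines a map $\Theta^n\to C^\Lambda$, for which Lemma 3 gives $\rho$. Finally, map subtree $i$ identically onto subtree $\rho(i)$ of $T^d_m$. If $\ell$ has subtree types $u\in\Theta^m$, its transferred colour depends only on its root label and $\mathrm{first}(u)$. These make up its type. ∎

A *canonical strategy* is a map $s$ from types of height $d$ to $\Delta$. It is *beatable* if, for some $N$, there is a play of $\mathcal G_N$ won by Builder in which $\delta_i=s(\mathrm{tp}(\ell_i))$ for all $i$.

**Lemma 5.** *Builder wins some $\mathcal G_N$ iff every canonical strategy is beatable.*

*Proof.* The forward direction is immediate. For the converse, there are finitely many canonical strategies. By padding, all of them are beaten in a single instance $\mathcal G_m$. Take $N$ from Lemma 4 with $C=\Delta$.

Suppose Builder does not win $\mathcal G_N$. By (R2), Spoiler has a winning positional strategy $\gamma$, which we extend arbitrarily to all configurations. Lemma 4 gives a folding $\pi$ and a canonical $s$ with $\gamma(\ell\circ\pi)=s(\mathrm{tp}(\ell))$. A play that beats $s$ in $\mathcal G_m$ lifts along $\pi$ to a play that follows $\gamma$ and is won by Builder. This is a contradiction. ∎

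### B.2 Beating one strategy

A *lasso* has positions $0,\dots,n$, a marked position $j$, and a direction $\delta_i$ at each position. Put $i^+=i+1$ for $i<n$, and $n^+=j$.

A *track* of height $k$ assigns a type $\tau(i)$ of height $k$ to each position. It is *realizable* if, for some $N$, there are labellings $\ell_i$ of $T^k_N$ with $\mathrm{tp}(\ell_i)=\tau(i)$ and $\ell_i(u)\to_{\delta_i}\ell_{i^+}(u)$ for all $i$ and $u$. In MSO, a track is represented by one set of positions per type.

**Lemma 6.** *Realizability at height $k$ is effectively MSO-definable on lassos, with $O(k+1)$ quantifier alternations.*

*Proof.* For $k=0$, it says that consecutive labels respect the moves.

For $k>0$, write $\tau(i)=(\lambda_i,L_i)$, where $L_i$ is a nonempty list without repetitions. Then $\tau$ is realizable iff $\lambda_i\to_{\delta_i}\lambda_{i^+}$ for all $i$ and:

> $(*)$ There are realizable tracks $\tau_1,\dots,\tau_q$ of height $k-1$ with $\mathrm{first}(\tau_1(i),\dots,\tau_q(i))=L_i$ for all $i$.

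For necessity, take the tracks of the immediate subtrees. For sufficiency, pad the realizations to a common $N\ge q$, and repeat the last one to obtain $N$ subtrees.

It remains to express $(*)$, in which $q$ is unbounded. A *slot* is a pair $(i,\eta)$ with $\eta$ in $L_i$. A set $Z$ of slots *permits* a track $\tau'$ if, for every $i$, the type $\tau'(i)$ occurs in $L_i$ and $(i,\eta)\in Z$ for each earlier entry $\eta$ of $L_i$. Call $Z$ *closed* if it contains all slots $(i,\tau'(i))$ of every realizable track that it permits. We claim that $(*)$ holds iff every closed set contains all slots.

Suppose $(*)$ holds. Each $\tau_h$ is permitted by the slots of $\tau_1,\dots,\tau_{h-1}$. By induction, a closed set contains the slots of every $\tau_h$, and these are all the slots.

Conversely, start with $Z=\emptyset$ and an empty sequence of tracks. While $Z$ is not closed, append a permitted realizable track that has a slot outside $Z$, and add its slots to $Z$. At each position $i$, the types collected so far, in order of first occurrence, form a prefix of $L_i$. There are finitely many slots, so the process ends with a closed set. That set contains all slots, which gives $(*)$.

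The criterion is an MSO formula with a bounded number of quantifier blocks around one copy of the formula for height $k-1$. ∎

**Proof of Theorem 2.** Each $\mathcal G_N$ has finitely many configurations. A play that beats a canonical $s$ therefore repeats a configuration in its settled tail, and can be made periodic from there. So $s$ is beatable iff some lasso carries a realizable track $\tau$ of height $d$ such that:

- $\tau(0)$ is initial;
- every $\tau(i)$ is legal, and $\delta_i=s(\tau(i))$;
- $\tau(i)$ is settled for all $i\ge j$.

By Lemma 6 and (R3), this is decidable. By Lemma 5, it suffices to test every canonical $s$.

The numbers of types and canonical strategies, and the sizes of the formulas, are bounded by towers of height $O(d+1)$. The quantifier alternations add $O(d+1)$ further exponentials. ∎

## C Upper Bounds

### C.1 Eliminating the principles

Let $\Pi$ and $\theta$ be as in Theorem 3, and let $\varphi$ be a static sentence of depth $d$. Let $\beta_0$ be the conjunction of $\theta$ and the following sentences.

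**(i)** For each coarse $a$, include $\bigvee_{\mathcal F}\forall x\,(A_ax\leftrightarrow At(x)\in\mathcal F)$. Here $\mathcal F$ ranges over the families of subsets of $P$ for which $\{\chi:At(\chi)\in\mathcal F\}$ is admissible for $a$.

**(ii)** If $a$ has IG$_c$, include $\forall x\,\neg A_aB_cx$. If she has AT$_c$, include $\forall x\,A_aB_cx$. If she has INT, include $\forall x\,((A_ax\to B_aA_ax)\wedge(\neg A_ax\to B_a\neg A_ax))$.

Fix a basis $(F,G)$ for $\varphi$ and $\beta_0$. Obtain $\beta$ from $\beta_0$ by adding these conjuncts.

**(iii)** For each fine $a$ with COM, add $\forall x\,(A_a(s\wedge t)\leftrightarrow A_a(t\wedge s))$ for all $s\wedge t\in F\cup G$.

**(iv)** For each fine $a$ with SF, add $\forall x\,(A_at\to A_as)$ whenever $t\in F\cup G$ and $s$ is an open subpattern of $t$ or a sentence occurring in $t$. Also add $\forall x\,(A_ax\wedge O_px\to A_ap)$ for all $p\in P$.

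Finally, for $I\subseteq P$, let

$$\mu_I=\exists x\Big(At(x)=I\wedge\Box^{\le d}\bigwedge_{a\text{ has SF}}\big(A_ax\to\forall x\,(At(x)\subseteq I\to A_ax)\big)\Big).$$

**Lemma 7.** *The sentence $\varphi$ has a finite $\mathsf X$-model that satisfies $\Pi$ and makes $\theta$ true everywhere iff*

$$\varphi'=\varphi\wedge\Box^{\le d}\beta\wedge\bigwedge_{I\subseteq P}\mu_I$$

*has a finite $\mathsf X$-model, with no principles imposed.*

*Proof.* ($\Rightarrow$) The sentence $\beta$ is true everywhere. To find a witness for $\mu_I$, consider each pair $(a,v)$ for which $\mathcal A_a(v)$ omits some sentence with atoms in $I$, and pick one such sentence. The model is finite, so we can conjoin these sentences with $\top$ and the atoms in $I$. An agent with SF who attends to the conjunction attends to all its conjuncts. She therefore omits no sentence with atoms in $I$.

($\Leftarrow$) Take a pointed model of $\varphi'$ and witnesses $m_I$ for the $\mu_I$. Let $\mathcal M$ be its $d$-truncation. It satisfies $\varphi$ at the designated world, and it satisfies the required instances of INT. The conjuncts of $\beta$ of depth zero hold at all its worlds. Moreover, an agent with SF who attends to $m_I$ at any world attends there to every sentence with atoms in $I$.

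Using Lemma 2, define $h:\mathcal S\to\mathcal S$ as follows:

- $h$ is the identity on $G$.
- $h$ maps the free seeds with atom set $I$ onto all sentences with atom set $I$.
- $h$ maps every other seed with atom set $I$ to $m_I$.
- $h(f[\chi])=f[h(\chi)]$ when $f\in F$ and $f[\chi]\notin G$.

The last equation also holds when $f[\chi]\in G$, since then $\chi\in G$. The map $h$ is surjective and preserves atom sets.

Define $\mathcal M'$ by replacing each $\mathcal A_a(v)$ with $\mathcal A'_a(v)=h^{-1}(\mathcal A_a(v))$. For each formula $\psi$ used in $\varphi$ or $\beta_0$, induction gives

$$(\mathcal M',v,\chi)\vDash\psi\iff(\mathcal M,v,h(\chi))\vDash\psi.$$

The attention case uses $h(t[\chi])=t[h(\chi)]$, and the quantifier case uses surjectivity. Hence $\varphi$, $\theta$, IG and AT are preserved. So is INT, since equal sets have equal preimages. The attention sets of coarse agents are unchanged, and they are admissible by (i). It remains to check COM and SF for the fine agents that have them.

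For COM, let $\sigma$ be a conjunction. If $\sigma\in G$, use (iii). If $\sigma=f[\chi]$ with $f\in F$, then its swap is $\bar f[\chi]$, where $\bar f$ is the swap of $f$. Use (iii) at $h(\chi)$. Otherwise $\sigma$ and its swap are non-free seeds with the same atoms, so they have the same image.

For SF, use induction on the length of $\sigma\in\mathcal A'_a(v)$.

- If $\sigma\in G$ or $\sigma$ is a free seed, (iv) gives all its subformulas.
- If $\sigma=f[\chi]$ with $f\in F$, then (iv) at $h(\chi)$ gives the sentences occurring in $f$, and gives $s[\chi]$ for each open subpattern $s$ of $f$. This includes $\chi$, whose subformulas follow by induction.
- If $\sigma$ is any other seed, then $m_I\in\mathcal A_a(v)$ for $I=At(\sigma)$. So $\mathcal A_a(v)$ contains every sentence with atoms in $I$, and so does $\mathcal A'_a(v)$. ∎

### C.2 From sentences to games

**Lemma 8.** *For a static sentence $\varphi$ of depth $d$, one can construct a game $\mathcal G$ of height $d$ such that $\varphi$ has a finite $\mathsf X$-model iff Builder wins some $\mathcal G_N$. There are elementarily many labels and directions. A shape can be classified in time elementary in its size and that of $\varphi$.*

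*Proof.* We may assume that $\varphi$ has the valid conjuncts $\neg\forall x\,\neg(At(x)=I)$ for all $I\subseteq P$.

*Tree models.* Give each node of $T^d_N$ a *tag*, which is an agent or blank. A non-root node tagged $a$ is joined to its parent by an $a$-edge. The tags determine an $\mathsf X$-frame on all the nodes:

- For K, $R_a$ consists of the downward $a$-edges.
- For S5, the classes of $R_a$ are the connected components of the $a$-edges.
- For KD45, each node accesses all nodes of its $a$-component except the top one. If the component is a singleton, the node accesses itself.

If $\varphi$ has a finite $\mathsf X$-model, it holds at the root of a model on such a frame. To see this, unravel the model to depth $d$, copying valuations and attention sets. For KD45 and S5, use only paths on which consecutive agents differ. Fill up to some $T^d_N$ with blank nodes.

A path of length $k<d$ ending in $v$ then has $a$-successors of length at most $k+1$. Their endpoints are exactly the $a$-successors of $v$. By induction, a path of length $k$ agrees with its endpoint on formulas of depth at most $d-k$.

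*Windows.* Fix a basis $(F,G)$ for $\varphi$. Let a word $f_1\cdots f_k$ over $F$ denote the pattern $f_1[\cdots f_k[x]\cdots]$. Choose one word for each relevant open pattern, and let $r\ge1$ bound their lengths.

A *window* is a pair $(I,H)$ with $I\subseteq P$ and $H\subseteq Ag\times F^{\le r}$. In a model, the window of a sentence $\chi$ at $v$ is

$$\big(At(\chi),\ \{(a,t):t[\chi]\in\mathcal A_a(v)\}\big).$$

Put $G^+=\{t[g]:g\in G,\ t\in F^{\le r+1}\}$. The attention facts about $G^+$ determine the windows of all members of $G\cup\partial G$.

*Labels.* A *universal* is a sentence $\forall x\,\psi$ used in $\varphi$. A label has two parts:

- The *fixed part* consists of a tag, a valuation, a subset of $G^+$ for each agent, and a set $U$ of universals declared true.
- The *changing part* consists of a window and two sets $J$ and $\mathit{Pend}$ of universals.

Given the fixed parts and one window per node, we can *evaluate* each used formula at each node. Atoms, formulas $A_ag$ with $g\in G$, and universals are read from the fixed part. Formulas $O_px$, and $A_at$ with $t$ open, are read from the window. Connectives and beliefs are computed in the frame given by the tags.

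*The game.* A configuration is legal if:

1. All its windows have the same first component.
2. If $\forall x\,\psi\in U(u)$, then $\psi$ evaluates to true at $u$, both with the displayed windows and with the windows of each $g\in G$.
3. $J(u)$ consists of the universals $\forall x\,\psi$ for which $\psi$ evaluates to false at $u$ with the displayed windows.

It is initial if $\varphi$ evaluates to true at the root and each $\mathit{Pend}(u)$ consists of the universals outside $U(u)$. It is settled if every $\mathit{Pend}(u)$ is empty.

These properties depend only on the shape. Indeed, a configuration folds, preserving labels, onto the tree of its shape, which has one child for each distinct subtree shape. This folding maps $a$-components onto $a$-components, and a node is a top exactly when its image is. It is thus a surjective bounded morphism of frames and preserves all evaluations. The properties can be tested on the tree of the shape.

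Every move preserves the fixed parts. The directions are:

- $\mathit{new}$: the next window is arbitrary, and $\mathit{Pend}'=\mathit{Pend}\setminus J$.
- $f\in F$: we require $I'=I\cup At(f)$, and $(a,t)\in H'$ iff $(a,tf)\in H$ for $|t|<r$. Here $At(f)$ is the set of atoms occurring in $f$. Also $\mathit{Pend}'=\emptyset$.
- $c\in\partial G$: the next window is that of $c$, as given by the fixed part, and $\mathit{Pend}'=\emptyset$.

*From a model to a strategy.* Take a tree model of $\varphi$. Choose sentences $\chi_0,\dots,\chi_k$ that include a counterexample to each false universal at each node. Builder uses the true fixed parts and always displays the true windows of a current sentence $\chi$, starting with $\chi_0$.

She answers $f$ by moving to $f[\chi]$, and $c$ by moving to $c$. She answers the $i$th occurrence of $\mathit{new}$ by moving to $\chi_{\min(i,k)}$. Evaluation agrees with truth, so her configurations are legal. They are all settled after $k+1$ rounds.

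*From a strategy to a model.* Fix a winning strategy. Let $\ell_0,\ell_1,\dots$ be the play in which Spoiler always chooses $\mathit{new}$. It becomes settled, so each universal outside $U(u)$ belongs to $J(u)$ in some $\ell_i$. By the added conjuncts, every $I\subseteq P$ is displayed by some $\ell_i$.

Assign to each $\chi\notin G$ a finite play following the strategy, with last configuration $\ell_\chi$:

- A seed $\chi$ receives a prefix $\ell_0,\dots,\ell_i$ such that $\ell_i$ displays $At(\chi)$. We arrange that every prefix is used. This is possible because each atom set has infinitely many seeds.
- A boundary sentence $c$ receives $\ell_0$ followed by Builder's answer to $c$.
- For $\chi\notin G$, the sentence $f[\chi]$ receives the play of $\chi$ followed by Builder's answer to $f$.

By Lemma 2 this is well defined. Take the frame, the valuation and the attention facts about $G$ from the fixed parts. For $\chi\notin G$, put $\chi\in\mathcal A_a(u)$ iff the window in $\ell_\chi(u)$ contains $(a,\varepsilon)$, where $\varepsilon$ is the empty word.

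The configuration $\ell_\chi$ displays $At(\chi)$. By induction on $|t|$, using the rule for letters, its window at $u$ contains $(a,t)$ iff $t[\chi]\in\mathcal A_a(u)$. So it displays the true windows of $\chi$.

Each member of $G^+\setminus G$ has the form $t[c]$ with $c\in\partial G$ and $|t|\le r$. By the rule for $c$, the fixed parts are therefore accurate on all of $G^+$. In particular, they give the true windows of the members of $G$.

Now truth at $(u,\chi)$ agrees with evaluation using the windows of $\chi$, by induction on used formulas. Only universals need comment. One in $U(u)$ has no counterexample, by condition 2. One outside $U(u)$ belongs to $J(u)$ in some $\ell_i$, and a seed assigned to that prefix is a counterexample. Hence $\varphi$ holds at the root. ∎

**Proof of Theorem 3.** Apply Lemmas 1, 7 and 8, and then Theorem 2. The game has elementarily many labels and directions, and its height is linear in the input length. This gives membership in TOWER.

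Now suppose all agents are coarse. After Lemma 1 and truncation, it suffices to satisfy $\varphi\wedge\Box^{\le d}\beta_0$ in a finite $\mathsf X$-model where attention depends only on atom sets. Introduce a propositional variable for each pair $(a,I)$, meaning that $a$ attends to the sentences with atom set $I$.

Expand each quantifier into a conjunction over the possible values of $At(x)$. Each $A_at$ then becomes one of the new variables, and each $O_px$ becomes a truth value. The result is an ordinary epistemic formula of elementary size, and (R6) applies. ∎

## D Lower Bounds

Let $\Pi$ be consistent, let $a$ be fine, and let $b\ne a$. Put $z_n=\neg^n\top$, and let $c_j$ be the pattern $A_a\neg^jA_ax$.

**Lemma 9.** *For each $Y\subseteq\mathbb N^2$ there is a set $\mathrm{att}(Y)$ admissible for $a$, such that:*

1. *$c_j[\chi]\in\mathrm{att}(Y)$ iff $\chi=z_n$ for some $n$ with $(j,n)\in Y$;*
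2. *$\mathrm{att}(Y)\cap\mathrm{att}(Y')=\mathrm{att}(Y\cap Y')$.*

*Proof.* Start with the following sentences:

- all $z_n$ and all $\neg^jA_az_n$;
- the $c_j[z_n]$ with $(j,n)\in Y$;
- all $B_c\chi$ for which $a$ has AT$_c$.

None of them is a conjunction. If $a$ has CC, close the set under conjunction. A sentence then belongs to the set iff repeatedly splitting its outermost conjunctions yields only starting sentences. Properties 1 and 2 follow in both cases.

COM holds in both cases, and CC and AT hold when required. IG holds when required, because $\Pi$ is consistent. If $a$ has SF, then she has no AT$_c$, so the set is closed under subformulas. She does not have SL. ∎

We treat the formulas $A_ac_j[t]$ as unary predicates applied to $t$, with a different $j$ for each named predicate. At any world, a predicate $K$ determines the set $\{n:K(z_n)\text{ holds}\}$, which we also call $K$. The pattern $\neg x$ acts as the successor.

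By Lemma 9, these sets can be chosen freely, with all predicates false outside $\{z_n:n\in\mathbb N\}$. In the models constructed below, each agent other than $a$ has one fixed admissible attention set at all worlds.

**Proof of Theorem 4.** We reduce from (R4). Write the first-order sentence as $\Phi=\mathsf Q_1y_1\cdots\mathsf Q_ky_k\,\alpha$. Here $\alpha$ is a positive Boolean combination of formulas $y_i\le y_j$, $y_i<y_j$, $L(y_i)$ and $\neg L(y_i)$, for unary predicates $L$. By adding a dummy quantifier, we may assume $\mathsf Q_1=\forall$.

We use the predicates $L$, a predicate $D$ for the domain, and predicates $Y_i$ for the segments $\{0,\dots,y_i\}$. Define

$$\mathit{end}_i(x)=Y_i(x)\wedge\neg Y_i(\neg x),$$

$$\mathit{ok}_i=Y_i(\top)\wedge\forall x\,\big((Y_i(\neg x)\to Y_i(x))\wedge(Y_i(x)\to D(x))\big),$$

$$\mathit{keep}^c_i=\bigwedge_K\forall x\,\big((K(x)\to B_cK(x))\wedge(\neg K(x)\to B_c\neg K(x))\big),$$

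where $K$ ranges over $D$, the predicates $L$, and $Y_1,\dots,Y_{i-1}$.

Obtain $\psi_{k+1}$ from $\alpha$ by these replacements:

- $y_i\le y_j$ becomes $\forall x\,(Y_i(x)\to Y_j(x))$;
- $y_i<y_j$ becomes $\forall x\,(Y_i(x)\to Y_j(\neg x))$;
- $(\neg)L(y_i)$ becomes $\forall x\,(\mathit{end}_i(x)\to(\neg)L(x))$.

For $i=k,\dots,1$, let $\psi_i=\mathit{keep}^a_i\wedge\hat B_a(\mathit{keep}^b_i\wedge\gamma_i)$, where

$$\gamma_i=\begin{cases}\hat B_b(\mathit{ok}_i\wedge\psi_{i+1})&\text{if }\mathsf Q_i=\exists,\\ \forall x\,\big(D(x)\to\hat B_b(\mathit{end}_i(x)\wedge\mathit{ok}_i\wedge\psi_{i+1})\big)&\text{if }\mathsf Q_i=\forall.\end{cases}$$

The output is $\psi=D(\top)\wedge\forall x\,(D(\neg x)\to D(x))\wedge\psi_1$.

Suppose $\psi$ holds at a world of a finite model. There $D$ is a nonempty initial segment of $\mathbb N$. Since $\mathsf Q_1=\forall$, each $n\in D$ has a world with $Y_1=\{0,\dots,n\}$. Hence $D$ is finite, and with the predicates $L$ it defines a finite word.

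Consider any world with the same $D$ and $L$, where $Y_j=\{0,\dots,n_j\}\subseteq D$ for $j<i$. We claim that if $\psi_i$ holds there, the word satisfies $\mathsf Q_iy_i\cdots\mathsf Q_ky_k\,\alpha$ at $n_1,\dots,n_{i-1}$. The proof is by downward induction on $i$. For $i=k+1$, each replacement implies the formula it replaces, and $\alpha$ is positive. For smaller $i$, the $\mathit{keep}$ sentences preserve the earlier predicates, and $\gamma_i$ supplies some or every value of $y_i$ in $D$, as required. Thus the word satisfies $\Phi$.

Conversely, let a word with domain $D=\{0,\dots,m\}$ satisfy $\Phi$. Take a world for each $u\in D^{\le k}$, and a copy $u'$ when $|u|<k$. At both $u$ and $u'$, store $D$, the predicates $L$, and $Y_j=\{0,\dots,u_j\}$ for $j\le|u|$. All other predicates are empty.

Let $\{u,u'\}$ be an $a$-class and $\{u'\}\cup\{un:n\in D\}$ a $b$-class. All remaining classes are singletons. This is a finite S5 model satisfying $\Pi$. In particular, INT holds because $u$ and $u'$ have the same attention sets.

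By downward induction, $\psi_{|u|+1}$ holds at $u$ whenever the word satisfies the corresponding suffix of $\Phi$ at $u$. The witnesses for the diamonds are $u'$ and the worlds $un$. So $\psi$ holds at the empty sequence. Since S5 is contained in KD45 and K, the reduction works for all three classes. ∎

**Proof of Theorem 5.** Suppose $a$ has CC, and take a finite set of Wang tiles. We use predicates $D$, $S_r$, $M_r$ and $K_{r,\kappa}$, for $r\in\{0,1\}$ and tiles $\kappa$. We read $K_{r,\kappa}(z_n)$ as "register $r$ has tile $\kappa$ in column $n$". Write $s_r=S_r(\top)$ and $m_r=M_r(\top)$.

Let $\mathit{strip}_r(x)$ be the Boolean formula saying that:

- each register has exactly one tile at $x$;
- in each register, the tiles at $x$ and $\neg x$ match horizontally;
- at $x$, the tile in register $1-r$ fits on top of the tile in register $r$.

Let $\psi$ be the conjunction of the following sentences, for $r=0,1$:

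$$B_b\big(D(\top)\wedge\forall x\,(D(x)\to D(\neg x))\big)\wedge\hat B_bs_0\tag{1}$$

$$B_b\big(s_r\to\forall x\,(D(x)\to\mathit{strip}_r(x))\big)\tag{2}$$

$$\hat B_b\Big(m_r\wedge\forall x\,\big(D(x)\to\textstyle\bigwedge_\kappa K_{r,\kappa}(x)\big)\Big)\tag{3}$$

$$\forall x\,\Big(\hat B_b(s_r\wedge A_ax)\wedge\hat B_b(m_{1-r}\wedge A_ax)\to\hat B_b(s_{1-r}\wedge A_ax)\Big)\tag{4}$$

It is static and has depth one.

Suppose $\psi$ holds in a model satisfying $\Pi$. By (1) and (2), each $b$-accessible $s_r$-world stores two matching infinite rows, with the upper one in register $1-r$. Fix such a world and a width $n\ge1$. Let $\chi$ be the conjunction of the $n$ sentences $c_j[z_i]$ that record the first $n$ tiles of its upper row.

By CC, agent $a$ attends to $\chi$ at that world. She also attends to it at the $m_{1-r}$-world supplied by (3). By (4), she attends to $\chi$ at some $b$-accessible $s_{1-r}$-world. By CC again, she attends there to every conjunct. So the lower row of that world begins with the same $n$ tiles.

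Starting from an $s_0$-world and repeating this step tiles an $n\times n$ square. Since $n$ is arbitrary, König's lemma gives a tiling of $\mathbb N^2$.

Conversely, suppose there is a periodic tiling, and let $k$ be an even vertical period. Take worlds $w_i$ for $i\in\mathbb Z/k\mathbb Z$, and two further worlds $v_0,v_1$. Put $D=\mathbb N$ everywhere.

- At $w_i$, with $r=i\bmod2$, put $S_r=\{0\}$. Store row $i$ in register $r$ and row $i+1$ in register $1-r$.
- At $v_r$, put $M_r=\{0\}$ and $K_{r,\kappa}=\mathbb N$ for every $\kappa$.

All other predicates are empty. Let $R_b$ be universal and all other relations the identity. By Lemma 9, this gives a finite S5 model satisfying $\Pi$ and (1)–(3).

For (4), let $r=i\bmod2$. The predicate facts shared by $w_i$ and $v_{1-r}$ are $D$ and row $i+1$ in register $1-r$. They all hold at $w_{i+1}$. Property 2 of Lemma 9, which also makes $\mathrm{att}$ monotone, gives

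$$\mathcal A_a(w_i)\cap\mathcal A_a(v_{1-r})\subseteq\mathcal A_a(w_{i+1}).$$

This proves (4). A decision procedure for $\mathrm{Sat}(\Pi,\mathsf X)$ would therefore separate the two sets in (R5). ∎

## References

[Ågotnes and Alechina, 2014] T. Ågotnes and N. Alechina. A logic for reasoning about knowledge of unawareness. *Journal of Logic, Language and Information*, 23, 2014.

[Belardinelli and Bolander, 2023] G. Belardinelli and T. Bolander. Attention! Dynamic epistemic logic models of (in)attentive agents. In *AAMAS*, 2023.

[Belardinelli et al., 2025] G. Belardinelli, T. Bolander, and S. Watzl. A logic of general attention using edge-conditioned event models (extended version). arXiv, May 2025.

[Bertrand et al., 2019] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert, and A. A. Godbole. Controlling a population. *Logical Methods in Computer Science*, 15(3), 2019. arXiv:1807.00893.

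[Bodirsky et al., 2013] M. Bodirsky, M. Pinsker, and T. Tsankov. Decidability of definability. *Journal of Symbolic Logic*, 78(4), 2013.

[Bolander et al., 2016] T. Bolander, H. van Ditmarsch, A. Herzig, E. Lorini, P. Pardo, and F. Schwarzentruber. Announcements to attentive agents. *Journal of Logic, Language and Information*, 25, 2016.

[Büchi, 1960] J. R. Büchi. Weak second-order arithmetic and finite automata. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 6, 1960.

[Comon-Lundh and Cortier, 2003] H. Comon-Lundh and V. Cortier. New decidability results for fragments of first-order logic and application to cryptographic protocols. In *RTA*, 2003.

[Fagin and Halpern, 1988] R. Fagin and J. Y. Halpern. Belief, awareness, and limited reasoning. *Artificial Intelligence*, 34, 1988.

[Gabbay et al., 2003] D. Gabbay, A. Kurucz, F. Wolter, and M. Zakharyaschev. *Many-Dimensional Modal Logics: Theory and Applications*. Elsevier, 2003.

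[Graham and Rothschild, 1971] R. L. Graham and B. L. Rothschild. Ramsey's theorem for $n$-parameter sets. *Transactions of the American Mathematical Society*, 159, 1971.

[Gurevich and Koryakov, 1972] Y. Gurevich and I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal*, 13, 1972.

[Halpern and Moses, 1992] J. Y. Halpern and Y. Moses. A guide to completeness and complexity for modal logics of knowledge and belief. *Artificial Intelligence*, 54, 1992.

[Halpern and Rêgo, 2009] J. Y. Halpern and L. C. Rêgo. Reasoning about knowledge of unawareness. *Games and Economic Behavior*, 67(2), 2009.

[Munton, 2023] J. Munton. Prejudice as the misattribution of salience. *Analytic Philosophy*, 64(1), 2023.

[Schmitz, 2016] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory*, 8(1), 2016.

[Simons and Chabris, 1999] D. J. Simons and C. F. Chabris. Gorillas in our midst: Sustained inattentional blindness for dynamic events. *Perception*, 28(9), 1999.

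[Stockmeyer, 1974] L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.

[Zielonka, 1998] W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science*, 200, 1998.
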